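# Cost-robust MinRes preconditioning for time-periodic parabolic optimal control with energy observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-diagonal preconditioner of Kollmann and Kolmbauer for time-periodic parabolic control problems is robust in every parameter except the cost coefficient $\lambda$. For observation in the energy norm we remove this exception by weighting the conductivity with the solution of a scalar reaction–diffusion problem. With lumped masses on nonobtuse meshes, the condition number is at most $8$ for all coefficients, frequencies, control regions, active sets and $\lambda>0$. For Galerkin matrices on shape-regular meshes with elementwise constant conductivity, the bound may depend on the contrast of the diffusion coefficient but remains independent of $\lambda$. Active sets then require a lumped control mass or $\lambda\ge h^2$. For $L_2$ observation we obtain $O(\lambda^{-1/4})$ if the control region is observed, and $O(\lambda^{-1/2})$ otherwise. No block-diagonal preconditioner with reaction–diffusion blocks attains smaller exponents uniformly in the data.

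## 1. Introduction

We study the iterative solution of the problem

$$\min_{y,u}\ \frac12\int_0^T\|y-y_d\|_{\rm obs}^2\,dt+\frac\lambda2\int_0^T\!\!\int_{\Omega_2}u^2\,dx\,dt$$

subject to

$$\sigma\,\partial_ty-\nabla\cdot(\nu\nabla y)=u\ \text{ in }\Omega\times(0,T),\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=y(\cdot,T).$$

The domain $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded Lipschitz polyhedron. The control vanishes outside $\Omega_2\subset\Omega$, and its Fourier coefficients may be subject to box constraints. The coefficients are bounded, $\sigma\ge0$, and the equation is scaled so that $\operatorname{ess\,inf}\nu=1$. Thus $\nu_{\max}=\operatorname{ess\,sup}\nu$ is the contrast. The observed quantity $\|v\|_{\rm obs}^2$ is $\int_{\Omega_1}v^2$, or $\int_\Omega|\nabla v|^2$, or the energy $\int_\Omega\nu|\nabla v|^2$. The last two agree for constant $\nu$.

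The multiharmonic finite element method leads to one saddle point system per Fourier mode. For $L_2$ observation and unconstrained control on all of $\Omega$, a fully robust preconditioner is given in [8]. Kollmann and Kolmbauer [7, Theorem 2] treat different control and observation domains, gradient observation and control constraints. Their MinRes rate is independent of the mesh, the frequency, $\sigma$ and $\nu$, but deteriorates as $\lambda\to0$. For gradient observation, their computed condition number rises from about $3$ at $\lambda=1$ to more than $500$ at $\lambda=10^{-4}$ [7, Table 11].

The closest later work is that of Wolfmayr [12], who obtains robust preconditioners for gradient observation from the Schur complements of the system. These contain inverse matrices, and we know of no robust sparse replacement for variable or degenerate $\sigma$. Limited $L_2$ observation with control everywhere is handled in [9, 1], using the strong form of the state equation. For constrained problems, Schiela and Ulbrich [10] obtain a conjugate gradient method with $O(\lambda^{-1/4})$ steps. For elliptic problems with arbitrary control and observation domains, Haaf and Herzog [6] give a block-diagonal preconditioner whose lower spectral bound has order $\lambda^{1/2}$.

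Our preconditioners keep the format of [7], namely four scalar positive definite blocks. We prove the following bounds for the condition number $\kappa$.

1) For energy observation, lumped masses and nonobtuse meshes, $\kappa\le8$ for all data.
2) For the Galerkin matrix with gradient observation considered in [7], $\kappa$ is bounded in terms of $\nu_{\max}$ and the shape regularity alone, provided $\sigma$ is elementwise constant. Local control is allowed. So are active sets, if the control mass is lumped or $\lambda\ge h^2$. For energy observation on meshes that resolve the skin depth, $\nu_{\max}$ drops out as well.
3) With no assumptions beyond those of [7], $\kappa=O(1+\lambda^{-1/2})$. This improves to $O(1+\lambda^{-1/4})$ whenever the control region is observed.
4) For blocks of reaction–diffusion type, the exponents in 3) cannot be lowered uniformly in the data, and the dependence on $\nu_{\max}$ for gradient observation cannot be removed.

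The main results are 1) and 2). They rest on the fact that the dense part of a certain Schur complement may be replaced by its row sums. Row-sum compensation is familiar from incomplete factorizations [5]. The identity with which we control its error is the ground state transform, used in [3] for the localization landscape. The exponents in 3) are those of [6, 10], here established for the time-periodic system uniformly in the coefficients.

Section 2 introduces the matrices, and Section 3 proves 1). Section 4 proves 2)–4) and states the convergence theorem. Section 5 concludes.

## 2. The model problem

For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite, and $\|v\|_X^2=v^TXv$. The symbols $\lesssim$ and $\simeq$ hide constants that depend only on $d$ and the shape regularity of the mesh.

### 2.1. Multiharmonic FEM

We use continuous piecewise linear functions on a simplicial mesh with elements $\tau$, diameters $h_\tau\le h$ and nodal basis $(\varphi_i)$. Vectors are indexed by the interior nodes and extended by zero to the boundary. Fix a mode $k$ and put $\omega=2\pi/T$. The matrices $K$, $K_1$, $M$ and $M_0$ represent, in this order, the forms

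$$(\nu\nabla\cdot,\nabla\cdot),\qquad(\nabla\cdot,\nabla\cdot),\qquad k\omega(\sigma\cdot,\cdot),\qquad(\cdot,\cdot).$$

After elimination of the control, the unknowns are the cosine and sine coefficients $y=(y^c,y^s)$ of the state and $p=(p^c,p^s)$ of the co-state. As derived in [7], the optimality system, or an active-set Newton step for it, has the matrix

$$\mathcal A=\begin{pmatrix}\mathbf A&\mathbf B^T\\ \mathbf B&-\mathbf C\end{pmatrix},\qquad
\mathbf A=\begin{pmatrix}A&0\\0&A\end{pmatrix},\quad
\mathbf B=\begin{pmatrix}K&M\\-M&K\end{pmatrix},\quad
\mathbf C=\frac1\lambda\begin{pmatrix}N^c&0\\0&N^s\end{pmatrix}.\tag{1}$$

Here $A\ge0$ describes the observation and $N^c,N^s\ge0$ describe the control. We write $E=K+M$, $\mathbf E=\operatorname{diag}(E,E)$ and $\mathbf K=\operatorname{diag}(K,K)$. The preconditioner of [7] is $\operatorname{diag}(\mathbf E,\mathbf E)$. For $k=0$ we have $M=0$, the system decouples, and only its cosine half is needed.

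The matrix $\mathbf B$ is invertible because its symmetric part is $\mathbf K$. So is $\mathcal A$: if $\mathcal A(y,p)=0$, then $\|y\|_{\mathbf A}^2+\|p\|_{\mathbf C}^2=0$, and hence $\mathbf By=\mathbf B^Tp=0$.

### 2.2. Observation and control matrices

Put $\delta_\tau(v,z)=\sum(v_i-v_j)(z_i-z_j)$, summed over the edges of $\tau$. Then

$$\int_\tau v^2=\frac{|\tau|}{(d+1)(d+2)}\Big[(d+2)\sum_{i\in\tau}v_i^2-\delta_\tau(v,v)\Big],\qquad 0\le\delta_\tau(v,v)\le(d+1)\sum_{i\in\tau}v_i^2.\tag{2}$$

We call $N$ *lumpable* if $\hat N/(d+2)\le N\le\hat N$ for some diagonal $\hat N\ge0$. By (2), the following matrices are lumpable:

- the mass matrix of a union of elements, in particular $M_0$, with the usual lumped matrix $\hat M_0$;
- the matrix $M_0$ or $\hat M_0$ restricted to a node set, that is, with all other rows and columns set to zero.

These describe local $L_2$ observation and local control. They also describe control constraints when the control terms are integrated by nodal quadrature, the node set being the inactive set.

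Without quadrature, control constraints lead to $N=M_0-Q_a(Q_a^TM_0^{-1}Q_a)^{-1}Q_a^T$, see [7, (25)]. Here $Q_a$ consists of the columns of the identity with active indices. Let $Q$ consist of the remaining columns. The ranges of $M_0^{-1/2}Q_a$ and $M_0^{1/2}Q$ are orthogonal complements, so

$$N=M_0Q(Q^TM_0Q)^{-1}Q^TM_0\le M_0.\tag{3}$$

In the notation of [7], the matrix $\mathcal A_1$ has local mass matrices $A$ and $N^c=N^s$. The matrix $\mathcal A_2$ has $A=K_1$ and $N^c=N^s=M_0$. The matrix $\mathcal A_3$ has $A=M_0$ and control matrices (3), with possibly different active sets for cosine and sine.

Let $C_F$ be the Friedrichs constant, so that $M_0\le C_FK_1$. For all these choices, and for $A=K$,

$$A,\ N^c,\ N^s\le c_FK,\qquad c_F=\max\{1,(d+2)C_F\}.\tag{4}$$

## 3. Preconditioning

For positive definite $\mathcal P=\operatorname{diag}(P,R)$, we denote by $\kappa$ the ratio of the largest to the smallest modulus of the eigenvalues of $\mathcal P^{-1}\mathcal A$.

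### 3.1. Abstract estimates

We use the criterion of Zulehner [13, Theorem 2.6] in a form with explicit constants.

**Lemma 1.** *Let $\mathbf A\le P$, $\mathbf C\le R$ and $\mathbf B^TR^{-1}\mathbf B\le bP$. Suppose that, for some $0<\alpha\le1$,*

$$\alpha P\le\mathbf A+\tfrac12\mathbf B^TR^{-1}\mathbf B,\qquad\alpha R\le\mathbf C+\tfrac12\mathbf BP^{-1}\mathbf B^T.\tag{5}$$

*Then every eigenvalue $\mu$ of $\mathcal P^{-1}\mathcal A$ satisfies $\alpha\le|\mu|\le\frac12(1+\sqrt{1+4b})$.*

*Proof.* Let $\mu>0$ have the eigenvector $(y,p)$. Then $p=(\mathbf C+\mu R)^{-1}\mathbf By$, so $y\ne0$ and

$$\mu\|y\|_P^2=\|y\|_{\mathbf A}^2+\|\mathbf By\|^2_{(\mathbf C+\mu R)^{-1}}.$$

This gives $\mu\le1+b/\mu$. If $\mu\le1$, then $\mathbf C+\mu R\le2R$, and (5) gives $\mu\ge\alpha$. For $\mu<0$, exchange the roles of $y$ and $p$, noting that $\mathbf BP^{-1}\mathbf B^T\le bR$. □

For a scaling parameter $\rho>0$ and a control matrix $N$, define

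$$D(N)=E+(\rho\lambda)^{-1}N,\qquad S(N)=K+MD(N)^{-1}M,$$

$$\mathbf D=\operatorname{diag}\big(D(N^c),D(N^s)\big),\qquad\mathbf S=\operatorname{diag}\big(S(N^s),S(N^c)\big).$$

The order in $\mathbf S$ is reversed because the time derivative couples $y^c$ with $p^s$.

**Lemma 2.** *We have*

$$\tfrac12\mathbf E\le\mathbf B^T\mathbf E^{-1}\mathbf B=\mathbf B\mathbf E^{-1}\mathbf B^T\le\mathbf E,\tag{6}$$

$$\mathbf S\le\mathbf E,\qquad\mathbf B^T\mathbf D^{-1}\mathbf B\le2\mathbf S,\qquad\mathbf S\le3\mathbf K+2\mathbf B^T\mathbf D^{-1}\mathbf B.\tag{7}$$

*Proof.* Diagonalize $K$ and $M$ by one congruence. Then (6) reduces to $\frac12(a+b)^2\le a^2+b^2\le(a+b)^2$ for $a,b\ge0$.

From $M\le D(N)$ we get $MD(N)^{-1}M\le M$, which is the first part of (7). With $\mathbf Z=\mathbf B-\mathbf K$ we have

$$\|y\|_{\mathbf S}^2=\|y\|_{\mathbf K}^2+\|\mathbf Zy\|_{\mathbf D^{-1}}^2,\qquad\|\mathbf Ky\|_{\mathbf D^{-1}}\le\|y\|_{\mathbf K}.$$

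The other two parts follow by the triangle inequality. □

### 3.2. Preconditioning the lumped MH-FEM matrices

Lemma 2 suggests $\operatorname{diag}(\mathbf S,\mathbf D)$ as a preconditioner when $A=K$, but $\mathbf S$ is dense. The next lemma provides a sparse substitute. Inequalities between vectors are entrywise, and $\mathbf 1=(1,\dots,1)^T$.

**Lemma 3 (Row sums).** *Let $D$ be symmetric positive definite with nonpositive off-diagonal entries. Let $0\le m\le D\mathbf 1$, and put $\hat M=\operatorname{diag}(m_i)$ and $w=D^{-1}m$. Then $0\le w\le\mathbf 1$, and for every $v$,*

$$0\le\sum_im_iw_iv_i^2-v^T\hat MD^{-1}\hat Mv\le\sum_{i<j}|D_{ij}|(v_i-v_j)^2.\tag{8}$$

*Proof.* Since $D$ is a Stieltjes matrix, its inverse has nonnegative entries. This gives $0\le w\le\mathbf 1$. The symmetric matrix $H=\hat MD^{-1}\hat M$ has nonnegative entries and row sums $m_iw_i$. The middle expression in (8) therefore equals $\sum_{i<j}H_{ij}(v_i-v_j)^2\ge0$.

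For the upper bound put $q_i=w_iv_i$. Inserting $2v_iv_j=v_i^2+v_j^2-(v_i-v_j)^2$ and using $Dw=m$, we obtain

$$q^TDq=\sum_im_iw_iv_i^2+\sum_{i<j}|D_{ij}|\,w_iw_j(v_i-v_j)^2.$$

Hence

$$v^THv\ge2q^T\hat Mv-q^TDq=\sum_im_iw_iv_i^2-\sum_{i<j}|D_{ij}|\,w_iw_j(v_i-v_j)^2.$$

The claim follows from $w_iw_j\le1$. □

The right-hand side of (8) does not involve the diagonal of $D$. After lumping, the frequency, the conductivity, the control region and $\lambda$ enter $D(N)$ only through that diagonal.

**Proposition 1 (Lumped matrices).** *Let the mesh be nonobtuse and $A=K$. Let $M$ be replaced by $\operatorname{diag}(m_i)$ with $m_i=k\omega\int_\Omega\sigma\varphi_i$, and let $N^c,N^s\ge0$ be diagonal. With $\rho=1$, define*

$$w=D(N)^{-1}m,\qquad F(N)=K+\operatorname{diag}(m_iw_i),\qquad\mathbf F=\operatorname{diag}\big(F(N^s),F(N^c)\big).$$

*For $\mathcal P=\operatorname{diag}(\mathbf F,\mathbf D)$, the spectrum of $\mathcal P^{-1}\mathcal A$ lies in $[-2,-\frac14]\cup[\frac14,2]$.*

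*Proof.* On a nonobtuse mesh, $K$ has nonpositive off-diagonal entries and nonnegative row sums. Thus Lemma 3 applies to $D(N)$, and the right-hand side of (8) is at most $\|v\|_K^2$. Together with $w\le\mathbf 1$, this gives

$$\mathbf S\le\mathbf F\le\mathbf S+\mathbf K,\qquad\mathbf F\le\mathbf E.$$

Lemma 2 uses only $K>0$ and $M\ge0$, so it holds for the lumped matrices. It yields

$$\mathbf B^T\mathbf D^{-1}\mathbf B\le2\mathbf F,\qquad
\mathbf F\le4\big(\mathbf A+\tfrac12\mathbf B^T\mathbf D^{-1}\mathbf B\big),\qquad
\mathbf C+\tfrac12\mathbf B\mathbf F^{-1}\mathbf B^T\ge\mathbf C+\tfrac14\mathbf E\ge\tfrac14\mathbf D.$$

Apply Lemma 1 with $b=2$ and $\alpha=\frac14$. □

## 4. Extensions and limits

From now on, $M$ is again the Galerkin matrix.

### 4.1. Energy observation with Galerkin matrices

In this subsection the mesh is shape-regular, with touching elements of comparable size, and $\sigma$ has a constant value $\sigma_\tau$ on each element. Let $\nu_\tau$ be the mean of $\nu$ on $\tau$, and put

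$$\ell_\tau=\frac{\nu_\tau|\tau|}{h_\tau^2},\qquad m_\tau=\frac{k\omega\sigma_\tau|\tau|}{(d+1)(d+2)},\qquad m_i=(d+2)\sum_{\tau\ni i}m_\tau,\qquad\hat M=\operatorname{diag}(m_i).$$

As in [2], we compare $K$ with a graph Laplacian. Let $L$ be the matrix of $\sum_\tau\ell_\tau\delta_\tau$. Gradients are constant on each element, so $L\simeq K$ for every $\nu$. By (2), $M\simeq\hat M$, and $\hat M-M$ is the matrix of $\sum_\tau m_\tau\delta_\tau$.

This difference is not small where the conductivity dominates. We therefore split the nodes into

$$I=\{i:m_i\le L_{ii}\},\qquad J=\{i:m_i>L_{ii}\}.$$

Let $\theta$ be the maximum of $m_\tau/\ell_\tau$ over all elements with a vertex in $I$, and let $\theta=0$ if $I$ is empty. For such a vertex, $(d+2)m_\tau\le L_{ii}=d\sum_{\tau'\ni i}\ell_{\tau'}$. Consequently

$$\theta\lesssim\max_\tau\ \min\Big\{\frac{k\omega\sigma_\tau h_\tau^2}{\nu_\tau},\ \max_{\tau'\text{ touching }\tau}\frac{\nu_{\tau'}}{\nu_\tau}\Big\}\le\nu_{\max}.\tag{9}$$

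So $\theta$ is large only if some element fails to resolve the skin depth and also lies at a large jump of $\nu$.

For lumpable control matrices put $\zeta=1$. For control matrices of the form (3), put $\zeta=1+h^2/\lambda$ and let $\hat N$ be $\hat M_0$ restricted to the inactive nodes. Define

$$\hat D=L+\hat M+(\rho\lambda)^{-1}\hat N,\qquad w_I=\hat D_{II}^{-1}m_I,\qquad w_J=0,$$

where $\hat D_{II}$ is the principal submatrix on $I$. With the unit vectors $e_i$, the sparse state block is now

$$F(N)=K+\operatorname{diag}(m_iw_i)+\sum_{i\in J}\frac{(Me_i)(Me_i)^T}{\hat D_{ii}}.\tag{10}$$

**Lemma 4.** *For $\rho\ge1$ we have $f^{-1}F(N)\le S(N)\le fF(N)$ with $1\le f\lesssim\zeta(1+\theta)^2$.*

*Proof. Step 1.* We show that $\zeta^{-1}\hat D\lesssim D(N)\lesssim\zeta\hat D$. This is clear for lumpable $N$. In case (3),

$$\|v\|_N^2\simeq\sum_{i\text{ inactive}}(M_0v)_i^2/(\hat M_0)_{ii}.\tag{11}$$

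By (2) and $\nu\ge1$, the matrix $Y=\hat M_0-M_0$ satisfies $0\le Y\le\hat M_0$ and $Y\le h^2L$. Hence $Y\hat M_0^{-1}Y\le h^2L$. Inserting $M_0=\hat M_0-Y$ into (11) gives $N\lesssim\hat N+h^2L$ and $\hat N\lesssim N+h^2L$, as required.

*Step 2.* We decouple $I$ from $J$. Split a vector as $z=z_I+z_J$, and put $t=\sum_{i\in J}\hat D_{ii}z_i^2$. Diagonal dominance gives $\|z_J\|_{\hat D}^2\le2t$. The matrix $\hat D-L$ is diagonal, and $\hat D_{ii}\le2(\hat D-L)_{ii}$ on $J$, so $t\le2\|z\|_{\hat D}^2$. The triangle inequality then yields

$$\tfrac14\|z\|_{\hat D}^2\le\|z_I\|_{\hat D}^2+t\le12\|z\|_{\hat D}^2.$$

Passing to dual norms, we find

$$\|Mv\|_{\hat D^{-1}}^2\simeq a^2+\sum_{i\in J}\frac{(Mv)_i^2}{\hat D_{ii}},\qquad a=\|(Mv)_I\|_{\hat D_{II}^{-1}}.$$

*Step 3.* If $z$ is supported in $I$, only elements with a vertex in $I$ contribute to $z^T(\hat M-M)v$. Therefore

$$|z^T(\hat M-M)v|\le\theta\|z\|_L\|v\|_L\le\theta\|z\|_{\hat D}\|v\|_L.$$

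Thus $\hat a=\|(\hat Mv)_I\|_{\hat D_{II}^{-1}}$ satisfies $|a-\hat a|\le\theta\|v\|_L$. Lemma 3 applies to $\hat D_{II}$ and $m_I$, and gives

$$\hat a^2\le\sum_im_iw_iv_i^2\le\hat a^2+\|v\|_L^2.$$

Hence $\|v\|_L^2+a^2$ and $\|v\|_L^2+\sum_im_iw_iv_i^2$ agree up to a factor $\lesssim(1+\theta)^2$. Combining this with Steps 1 and 2 and with $L\simeq K$ proves the lemma. □

The observation has to control the energy only up to functions that meet neither the conductor nor the control region. Put $V_0=\ker M\cap\ker N^c\cap\ker N^s$. We assume that, for some $\chi\ge1$,

$$A\le K,\qquad\min_{v_0\in V_0}\|v-v_0\|_K^2\le\chi\|v\|_A^2\quad\text{for all }v.\tag{12}$$

This holds with $\chi=1$ for $A=K$, and with $\chi=\nu_{\max}$ for $A=K_1$.

**Proposition 2 (Galerkin matrices).** *Under the assumptions of this subsection, let $\rho=\sqrt\chi$ and $\mathbf F=\operatorname{diag}(F(N^s),F(N^c))$, with $F$ from (10). Then*

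$$P=\mathbf A+\rho^{-1}\mathbf F,\qquad R=\rho\mathbf D=\mathbf C+\rho\mathbf E$$

*give $\kappa\lesssim\zeta^{3/2}(1+\theta)^3\sqrt\chi$.*

*Proof.* Let $y_0$ be the $\mathbf K$-orthogonal projection of $y$ onto $V_0\times V_0$. By the definition of $V_0$,

$$\|y_0\|_{\mathbf K}^2=y_0^T\mathbf By\le\|y_0\|_{\mathbf D}\|\mathbf By\|_{\mathbf D^{-1}}=\|y_0\|_{\mathbf K}\|\mathbf By\|_{\mathbf D^{-1}}.$$

With (12) this gives $\mathbf K\le\chi\mathbf A+\mathbf B^T\mathbf D^{-1}\mathbf B$. By (7), $\mathbf S\le3\chi\mathbf A+5\mathbf B^T\mathbf D^{-1}\mathbf B$. Lemma 4 now yields

$$P\le(1+3f\rho)\mathbf A+5f\,\mathbf B^TR^{-1}\mathbf B\le10f\rho\big(\mathbf A+\tfrac12\mathbf B^TR^{-1}\mathbf B\big).$$

Next, $P\le\mathbf K+f\mathbf S\le2f\mathbf E$. By (6),

$$\mathbf C+\tfrac12\mathbf BP^{-1}\mathbf B^T\ge\mathbf C+\frac{\mathbf E}{8f}\ge\frac R{8f\rho}.$$

Finally, $\mathbf B^TR^{-1}\mathbf B\le2\rho^{-1}\mathbf S\le2fP$. Lemma 1 with $\alpha=(10f\rho)^{-1}$ and $b=2f$ gives $\kappa\le20f^{3/2}\rho$. □

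**Remark 1 (Local observation).** Let $\Omega_1$ be a union of elements containing the supports of $\sigma$ and of the control. Let $A$ represent $(1+C_F)^{-1}(\cdot,\cdot)_{H^1(\Omega_1)}$. Suppose that every finite element function $v$ agrees on $\Omega_1$ with a finite element function $v_1$ satisfying $\|\nabla v_1\|_{L_2(\Omega)}^2\le c_E\|v\|_{H^1(\Omega_1)}^2$, where $c_E\ge1$. Then (12) holds with $\chi=(1+C_F)c_E\nu_{\max}$. In this configuration Proposition 2 covers the three extensions of [7] simultaneously.

### 4.2. Different domains and control constraints

We now drop the assumptions of Subsection 4.1 and use only (4). We say that *the control is observed* if

$$N^c,\ N^s\le c_*A.\tag{13}$$

This holds for $\mathcal A_3$ with $c_*=1$, and for $\mathcal A_2$ with $c_*=C_F$. It holds for $\mathcal A_1$ with $c_*=d+2$ if $\Omega_2\subset\Omega_1$.

**Proposition 3 (General data).** *Let $P=\mathbf A+\rho^{-1}\mathbf E$ and $R=\mathbf C+\rho\mathbf E$. For $\rho=\lambda^{-1/2}$,*

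$$\kappa\le8\,(1+c_F\lambda^{-1/2}).$$

*If (13) holds, then $\rho=\lambda^{-1/4}$ gives*

$$\kappa\le10+(4\sqrt{c_*}+8c_F)\,\lambda^{-1/4}.$$

*Proof.* By (6) we may take $b=1$ in Lemma 1, so $\kappa\le2/\alpha$. By (4), $R\le(\rho+c_F/\lambda)\mathbf E$ and $P\le(c_F+\rho^{-1})\mathbf E$. Using (6) again, the first and second inequalities of (5) hold, respectively, with

$$\alpha^{-1}=4\Big(1+\frac{c_F}{\rho\lambda}\Big),\qquad\alpha^{-1}=4(1+c_F\rho).$$

This proves the first claim.

Under (13) we improve the first constant. Given $y$, take the test vector $q=(y^c+y^s,y^s-y^c)$ from [7]. It satisfies $q^T\mathbf By=\|y\|_{\mathbf E}^2$, $\|q\|_{\mathbf E}^2=2\|y\|_{\mathbf E}^2$ and $\|q\|_{\mathbf A}^2=2\|y\|_{\mathbf A}^2$. Put $e=\|y\|_{\mathbf E}$, $a=\|y\|_{\mathbf A}$, $\beta=\|\mathbf By\|_{R^{-1}}$ and $t=\sqrt{c_*/\lambda}$. Then

$$e^2\le\beta\|q\|_R\le\sqrt{2\rho}\,\beta e+\sqrt2\,t\beta a\le\tfrac12e^2+\rho\beta^2+t\big(a^2+\tfrac12\beta^2\big).$$

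It follows that

$$\|y\|_P^2=a^2+\rho^{-1}e^2\le(5+2t/\rho)\big(a^2+\tfrac12\beta^2\big).$$

Thus (5) holds with $\alpha^{-1}=\max\{5+2t/\rho,\ 4+4c_F\rho\}$. Inserting $\rho=\lambda^{-1/4}$ proves the second claim. □

### 4.3. Lower bounds

Borrowing a notion from Dirichlet forms, we call a positive definite matrix $X$ *$c_0$-Markovian* if

$$\|\phi(v)\|_X^2\le c_0\|v\|_X^2$$

for all $v$ and all $1$-Lipschitz functions $\phi$ with $\phi(0)=0$, applied entrywise. On a nonobtuse triangulation, a stiffness matrix with any positive scalar coefficient, plus any lumpable matrix, is $4$-Markovian. Passing to a spectrally equivalent matrix only changes $c_0$. In the examples below, the blocks of Propositions 2 and 3 are $4$-Markovian.

**Proposition 4 (Sharpness).** *Let $d=2$ and $\sigma=0$. There are three families of problems on uniform meshes, with $\lambda\to0$, for which every block-diagonal preconditioner with four $c_0$-Markovian blocks satisfies, respectively:*

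*(i) $c_0\kappa\gtrsim\lambda^{-1/2}$, with $\nu=1$, and with $L_2$ observation and control on non-nested node sets;*

*(ii) $c_0\kappa\gtrsim\lambda^{-1/4}=\sqrt{\nu_{\max}}$, for the matrix $\mathcal A_2$;*

*(iii) $c_0\kappa\gtrsim\lambda^{-1/4}/|\log\lambda|$, with large jumps in $\nu$, with $A=M_0$, and with $N^c=N^s$ equal to $M_0$ or $\hat M_0$ restricted to a node set.*

*Proof.* Since $M=0$, it suffices to consider the cosine half. We write it as $\mathcal A=\begin{pmatrix}A&K\\K&-\lambda^{-1}N\end{pmatrix}$, with preconditioner $\operatorname{diag}(P,R)$. Suppose that $Ky=Nu$ and $Kp=Az$, and put

$$s_1=\|y\|_A^2+\lambda\|u\|_N^2,\qquad s_2=\|z\|_A^2+\lambda^{-1}\|p\|_N^2.$$

We claim that, for every $\phi$ as above,

$$c_0\kappa\ge\frac{\big|\phi(y)^TK|p|\big|}{\sqrt{s_1s_2}}.\tag{14}$$

Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme moduli of the eigenvalues, and let $X$ be the upper left block of $\mathcal A^{-1}$. If $\mathcal A(v,q)=(g,0)$, then $v=Xg$ and $g^TXg=\|v\|_A^2+\lambda^{-1}\|q\|_N^2$. Hence $0\le X\le\mu_{\min}^{-1}P^{-1}$, which implies $XPX\le\mu_{\min}^{-1}X$. Taking $(v,q)=(y,\lambda u)$ gives $\mu_{\min}\|y\|_P^2\le s_1$. The same argument for the lower right block and the vector $(-z,p)$ gives $\mu_{\min}\|p\|_R^2\le s_2$. Now (14) follows from

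$$\big|\phi(y)^TK|p|\big|\le\mu_{\max}\|\phi(y)\|_P\,\big\||p|\big\|_R\le c_0\mu_{\max}\|y\|_P\|p\|_R.$$

In all examples the mesh consists of bisected squares of side $h$, and $\nu$ is constant on each square. Then $K$ is a five-point matrix whose edge weights are the means of $\nu$ over the two adjacent squares, and $M_0$ is equivalent to $h^2$ times the identity.

*(i)* Take the unit square with $h=\frac18$. Let $a,b,a',b'$ be the vertices of a central mesh square, in cyclic order. Put $y=e_a-e_{a'}$ and $p=e_b-e_{b'}$. Choose the support of $Ky$ as control set and the support of $Kp$ as observation set.

The vector $Ky$ vanishes at $b,b'$, and $Kp$ vanishes at $a,a'$. Hence $Np=0$ and $Ay=0$, so $s_1\lesssim\lambda$ and $s_2\lesssim1$. Since $|y|^TK|p|=-4$, the claim follows from (14).

*(ii)* Take the unit square with $h=1/(4n^2+1)$ and $\lambda=n^{-4}$, for large $n$. Let $\nu=n^2$ on the strips $(2l-1)h<x_1<2lh$, $1\le l\le2n^2$, and $\nu=1$ elsewhere. Horizontal edges have weights alternating between $1$ and $n^2$. Vertical edges have weight $(n^2+1)/2$.

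Divide the interior node columns into consecutive groups of four, numbered $g=1,\dots,n^2$. On group $g$ put

$$y=\xi_g\sin(\pi x_2),\qquad\xi_g=n^{-2}\min\{g,\ n^2+1-g\}.$$

All edge differences of $y$ are $O(h)$, and they vanish on horizontal edges of weight $n^2$. Vertical second differences are $O(h^2)$. Thus $\|y\|_{K_1}\lesssim1$, and the entries of $Ky$ are $O(h)$. This gives $\|u\|_{M_0}^2\lesssim h^{-2}$ and $s_1\lesssim1$.

Let $\phi(t)=(1-\cos nt)/n$ and $v=\phi(y)$. Put $p=v$ on the first two columns of each group and $p=-v$ on the last two. Then $|p|=v\le2/n$, so $\lambda^{-1}\|p\|_{M_0}^2\le4n^2$.

To bound $z$, consider $x^TKp$ for an arbitrary vector $x$. Horizontal edges of weight $n^2$ contribute nothing. Every other horizontal edge contributes $O(1/n)$ times a difference of $x$. The vertical second differences of $v$ are $O(nh^2)$ and coincide on the four columns of a group. After summation by parts, the vertical edges therefore contribute

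$$\sum_{g,j}O(n^3h^2)\,\big(x_{4g-3,j}+x_{4g-2,j}-x_{4g-1,j}-x_{4g,j}\big),$$

where $n^3h^2=O(1/n)$. The Cauchy–Schwarz inequality gives $|x^TKp|\lesssim(nh)^{-1}\|x\|_{K_1}$. Hence $\|z\|_{K_1}\lesssim n$ and $s_2\lesssim n^2$.

A fixed fraction of the columns have $\xi_g\ge\frac14$. Along each of them, $ny$ rises from $0$ to at least $n/5$ in steps of size $O(1/n)$. So $v$ has total variation $\gtrsim1$ along the column, and its squared differences there sum to $\gtrsim h$. Summing over these columns gives $\phi(y)^TK|p|=\|v\|_K^2\gtrsim n^2$. By (14), $c_0\kappa\gtrsim n$.

*(iii)* Take $\Omega=(-1,1)^2$ and $h=1/n$, with $n$ a large multiple of $4$, and let $\lambda=h^4$. The control nodes are $(0,jh)$, $j=-1,0,1,2$. Put

$$U=\big([h,\tfrac12]\times[0,h]\big)\cup\big([\tfrac14,\tfrac12]\times[0,\tfrac14]\big),$$

and let $U'$ be its mirror image in the axis $x_1=0$. Let $\nu=1+\Gamma$ on $U\cup U'$ and $\nu=1$ elsewhere. Then $K=K_1+\Gamma K_U$, where the kernel $V$ of $K_U$ consists of the vectors that are constant on $U$ and on $U'$. For fixed $h$ and $g$, as $\Gamma\to\infty$, the vector $K^{-1}g$ differs by $O(\Gamma^{-1})$ from the Galerkin solution of $K_1x=g$ in $V$. In particular, $\Gamma\|K^{-1}g\|_{K_U}^2\to0$.

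Let $y_\infty=e_{(0,0)}-e_{(0,h)}$, and let $g_1$ be the part of $K_1y_\infty$ on the control nodes. The remaining nonzero entries lie in $U$ and $U'$ and sum to zero on each. So $y=K^{-1}g_1$ tends to $y_\infty$. For large $\Gamma$ we get $s_1\lesssim h^2+\lambda h^{-2}=2h^2$.

Let $p_\infty$ minimize $\|\cdot\|_{K_1}^2$ among the vectors equal to $1$ on $U$ and to $-1$ on $U'$, and call the minimum $\Lambda$. To obtain a competitor, truncate $2x_1/\max\{|x|,h\}$ to $[-1,1]$, cut it off outside $[-\frac12,\frac12]^2$, and interpolate. Its gradient is $O(1/\max\{|x|,h\})$, so $\Lambda\lesssim\log n$.

Let $n_U\simeq n^2$ be the number of nodes in $U$. Let $g_2$ equal $\Lambda/(2n_U)$ on $U$, $-\Lambda/(2n_U)$ on $U'$, and zero elsewhere. The vector $K_1p_\infty$ is supported in $U\cup U'$, with sums $\pm\Lambda/2$ on the two parts. Hence $p=K^{-1}g_2$ tends to $p_\infty$. Moreover, $p$ is odd in $x_1$, so $Np=0$ and $s_2\lesssim h^{-2}\Lambda^2/n_U\lesssim\log^2n$.

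Taking absolute values does not increase $\|\cdot\|_{K_U}$. Therefore $|y|^TK|p|\to|y_\infty|^TK_1|p_\infty|=-4$. For large $\Gamma$, (14) gives $c_0\kappa\gtrsim1/(h\log n)$. □

### 4.4. Condition number estimate and MinRes convergence rate

We collect the upper bounds.

**Theorem 1 (Convergence of MinRes).** *Apply MinRes to a system with matrix (1). The preconditioned residuals satisfy*

$$\|r^{2l}\|_{\mathcal P}\le\frac{2q^l}{1+q^{2l}}\,\|r^0\|_{\mathcal P},\qquad q=\frac{\kappa-1}{\kappa+1},$$

*with the following bounds for $\kappa$.*

*(a) For $A=K$, a nonobtuse mesh, and lumped conductivity and control matrices, the preconditioner of Proposition 1 gives*

$$\kappa\le8$$

*for all $h,k,\omega,\sigma,\nu,\lambda$, all control regions and all active sets.*

*(b) For a shape-regular mesh, elementwise constant $\sigma$ and an observation satisfying (12), the preconditioner of Proposition 2 gives*

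$$\kappa\lesssim\zeta^{3/2}(1+\theta)^3\sqrt\chi.$$

*Here $\theta$ obeys (9), $\zeta=1$ for lumpable control matrices, and $\zeta=1+h^2/\lambda$ for (3). In particular, for $\mathcal A_2$ the bound is independent of $h,k,\omega,\sigma$ and $\lambda$ at fixed $\nu_{\max}$.*

*(c) Under (4) alone, the preconditioner of Proposition 3 gives $\kappa\le8(1+c_F\lambda^{-1/2})$. If (13) also holds, it gives $\kappa\le10+(4\sqrt{c_*}+8c_F)\lambda^{-1/4}$. The latter bound covers $\mathcal A_2$, $\mathcal A_3$, and $\mathcal A_1$ with $\Omega_2\subset\Omega_1$.*

*Proof.* The residual estimate is the Chebyshev bound for a spectrum contained in two intervals symmetric about the origin [4, Section 3.1]. The bounds for $\kappa$ are Propositions 1–3. □

If $k\omega\sigma_\tau h_\tau^2\le\nu_\tau$ on every element, then $J=\emptyset$ and $\theta\le1$. For lumpable control matrices, part (b) then gives $\kappa\lesssim1$ when $A=K$, and $\kappa\lesssim\sqrt{\nu_{\max}}$ when $A=K_1$. By Proposition 4(ii), the second bound has the optimal order for Markovian blocks.

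**Remark 2 (Computing the weight).** Compared with [7], the setup requires one scalar solve for $w$, or two if $N^c\ne N^s$. An approximate solution suffices. If its error in the maximum norm is $\varepsilon$ and $\varepsilon\hat M\le\frac12K$, then $F$ changes by at most a factor $2$. This holds as soon as $2c_Fk\omega\|\sigma\|_\infty\,\varepsilon\le1$, a condition free of $\lambda$ and $\nu$.

**Remark 3 (Inexact blocks).** Each block may be replaced by a spectrally equivalent matrix. For example, (11) gives a sparse substitute for (3). In (a), all blocks are symmetric and diagonally dominant, so the nearly linear time solvers of [11] apply for arbitrary coefficients. The same holds in (b) after replacing stiffness matrices by graph Laplacians and $D$ by $\hat D$, provided $A\in\{K,K_1\}$, the control matrices are lumpable and $J=\emptyset$. If $J\ne\emptyset$, the block (10) is sparse but has a wider stencil, and we do not prove a complexity bound for its inversion.

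## 5. Conclusion and outlook

*Summary and conclusion.* For energy observation, under the hypotheses of Theorem 1(a), or of (b) with bounded $\zeta$, one computed weight per control matrix makes the MinRes rate independent of $\lambda$. For $L_2$ observation the dependence on $\lambda$ is reduced but not removed. Proposition 4 shows that the remaining exponents cannot be lowered with reaction–diffusion blocks if uniformity in the data is required. The results are theoretical, and no numerical experiments are reported.

*Outlook.* We do not know whether the factors $\theta$ and $\zeta$ in Theorem 1(b) can be avoided. Three-dimensional eddy current problems also remain open, since Lemma 3 uses a scalar maximum principle.
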